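# A short proof of the limit theorems for semi-supervised inference on treatment heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of the conditional average treatment effect, and the part of it captured by a linear working model, indicate how much can be gained by individualizing treatment. Anniwaer and Zhang (2025) proved asymptotic normality for semi-supervised estimators of both quantities, including an optimally weighted estimator built from three high-dimensional Lasso fits. We give a short, self-contained proof under the same assumptions and sparsity conditions. One expansion covers all the estimators, with the estimated weight appearing as the coefficient of a control variate. One lemma covers the linear, logistic and pseudo-outcome Lasso. It obtains the curvature of the loss from Jensen's inequality, so no restricted eigenvalue or restricted strong convexity theorem has to be imported.

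## 1 Introduction

A treatment that helps on average may help different people by very different amounts. Consider covariates $X\in\mathbb R^d$, a treatment $A\in\{0,1\}$ and potential outcomes $Y(0),Y(1)$. The conditional average treatment effect (CATE) is $\tau(X)=E[Y(1)-Y(0)\mid X]$. Its variance $\theta_{\rm TTH}$ is called the total treatment heterogeneity (TTH). The variance $\theta_{\rm ETH}$ of its best linear approximation by a subvector $W$ of $X$ is called the explained treatment heterogeneity (ETH).

Levy et al. (2021) and Hines et al. (2022) estimate the TTH from fully labeled data. Cai and Guo (2020) and Zhang and Bradic (2022) use unlabeled data to estimate explained variance in regression. Anniwaer and Zhang (2025), henceforth AZ, join these two lines of work. Their main results are central limit theorems for a TTH estimator and for an optimally weighted ETH estimator, stated below as Theorems 1 and 4. Their proofs use eleven lemmas and a separate expansion for each estimator. They also import a restricted strong convexity theorem and an oracle inequality for penalized M-estimators.

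**Main contribution.** We prove Theorems 1–4 of AZ in full, including the Lasso rates, from three short lemmas. There are three simplifications.

(a) *Curvature comes from Jensen's inequality.* The standard route to the logistic Lasso rate at these sparsity levels is restricted strong convexity, which is proved by truncation, contraction, concentration and peeling (Negahban et al., 2012; Wainwright, 2019, Chapter 9). We bound the Taylor remainder of the loss below by a function of the sample mean of $|X^\top v|$. This mean is homogeneous in $v$, so one bound in expectation controls all scales. The same argument handles least squares.

(b) *Imputation needs no separate theory.* The error in the pseudo-outcome affects the rate only through its conditional mean, which has an exact product formula. This replaces the six-term decomposition and two-case analysis in AZ. No theorem on the Lasso with imputed outcomes, such as that of Bradic et al. (2024), is used.

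(c) *All the estimators share one expansion.* The weight multiplies a difference of two sample means, which is of order $n^{-1/2}$. Consistency of the weight is therefore enough, and it follows from one observation about polynomials.

Several ingredients are known. The quadratic remainder identity (S6) underlies the results of Zhang and Bradic (2022) and Hines et al. (2022). The conditional Chebyshev argument is the usual one for cross-fitting (Chernozhukov et al., 2018), and (S8) is the usual doubly robust bias formula (Kennedy, 2023). Tuning a control variate is also the idea of PPI++ (Angelopoulos et al., 2023). The scalar inequality for the logistic loss is due to Bach (2010), and the uniform bound for absolute values of linear forms follows Plan and Vershynin (2014, Lemma 2.1). Our contribution is to connect these last two by Jensen's inequality and to organize the whole proof around (a)–(c). Beyond elementary probability, we use only four textbook inequalities, stated in Section A.

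**Organization.** Sections 2 and 3 define the estimators and state the theorems, numbered as in AZ. Section 4 comments on scope. The Supplementary Material states the lemmas (Section A), proves them (Section B) and deduces the theorems (Section C).

**Notation.** The law of $Z=(X,A,Y)$ may vary with the sample size. The constants $c,C>0$ do not, but may change from line to line. Vector norms are written $|v|_1,|v|_2,|v|_\infty$, and $|v|_0$ counts nonzero entries. We write $\|\xi\|_{\psi_2}=\inf\{t>0:Ee^{\xi^2/t^2}\le2\}$. "With high probability" (w.h.p.) means with probability tending to one.

For a possibly data-dependent function $u$ of $Z$, let $Pu$ be its integral with the data held fixed, and let $\|u\|_q=(P|u|^q)^{1/q}$. Let $P_Su$ be the average of $u(Z_i)$ over $i\in S$, and put $P_n=P_{\{1,\dots,n\}}$.

Call $u$ *tame* if $\|u\|_q=O_p(1)$ for every finite $q$. Write $u\approx u'$ if $\|u-u'\|_q=o_p(1)$ for every finite $q$. By Hölder's inequality, sums and products of tame functions are tame, and relations $\approx$ between tame functions can be added and multiplied.

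## 2 The total treatment heterogeneity (TTH)

### 2.1 A semi-supervised TTH estimator

Let $Z_1,\dots,Z_N$ be independent copies of $Z$. The outcome $Y_i$ is recorded only for $i\le n$, and $m=N-n$. Put $\pi(X)=\Pr(A=1\mid X)$ and $\mu_a(X)=E[Y(a)\mid X]$.

**Assumption 1.** $Y=Y(A)$, the pair $(Y(0),Y(1))$ is independent of $A$ given $X$, and $c_0\le\pi\le1-c_0$ for a constant $c_0>0$.

Candidate nuisance functions $\tilde\pi$ and $\tilde\mu=(\tilde\mu_0,\tilde\mu_1)$ define the pseudo-outcome
$$\varphi_{\tilde\pi,\tilde\mu}=\tilde\mu_1-\tilde\mu_0+\frac{A(Y-\tilde\mu_1)}{\tilde\pi}-\frac{(1-A)(Y-\tilde\mu_0)}{1-\tilde\pi}.\tag{1}$$

Fix $K\ge3$. Split the labeled indices into equal folds $I_1,\dots,I_K$ and the unlabeled indices into equal folds $J_1,\dots,J_K$. Put $G_k=I_k\cup J_k$. For each $k$, proceed as follows.

1. For each $l\ne k$, fit $\hat\pi$ and $\hat\mu$ on the data outside $G_k\cup G_l$, and put $\hat\varphi_{kl}=\varphi_{\hat\pi,\hat\mu}$. We suppress the indices $k,l$ on these fits.
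2. Regress $\hat\varphi_{kl}(Z_i)$ on $X_i$, pooling all $i\in I_l$ with $l\ne k$. Call the fitted function $\hat f_k$.
3. Put $\hat\varphi_k=(K-1)^{-1}\sum_{l\ne k}\hat\varphi_{kl}$.

Neither $\hat f_k$ nor $\hat\varphi_k$ uses the data in $G_k$. Define
$$\hat\tau=\frac1K\sum_k\{P_{G_k}\hat f_k+P_{I_k}(\hat\varphi_k-\hat f_k)\},\qquad \hat h_k=\hat f_k-P_{G_k}\hat f_k,\qquad \hat\epsilon_k=\hat\varphi_k-\hat\tau-\hat h_k.\tag{2}$$
The TTH estimator of AZ is
$$\hat\theta_{\rm TTH}=\frac1K\sum_k\{P_{G_k}\hat h_k^2+2P_{I_k}(\hat h_k\hat\epsilon_k)\}.\tag{3}$$

### 2.2 Theoretical properties

The following conditions apply to both arms and to every pair of folds.

**Assumption 2.** $|Y(a)|\le C$. With high probability, $|\hat\mu_a|\le C$ and $c_0\le\hat\pi\le1-c_0$.

**Assumption 3.** For some nonrandom $\mu_a^*$, we have $\|\hat\pi-\pi\|_2+\|\hat\mu_a-\mu_a^*\|_2=o_p(1)$. In addition, either

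(a) $\mu_a^*=\mu_a$ and $\|\hat\pi-\pi\|_2\|\hat\mu_a-\mu_a\|_2=o_p(n^{-1/2})$, or

(b) $\|\hat\pi-\pi\|_2=o_p(n^{-1/2})$.

**Assumption 4.** $|\hat f_k|\le C$ and $\|(\hat f_k-\tau)-P(\hat f_k-\tau)\|_2^2=o_p(n^{-1/2})$.

**Theorem 1.** *Put $h=\tau-P\tau$, $\epsilon=\varphi_{\pi,\mu^*}-\tau$ and*
$$\sigma_{\rm TTH}^2=\operatorname{Var}(2h\epsilon)+\frac nN\operatorname{Var}(h^2).$$
*If Assumptions 1–4 hold and $\sigma^2_{\rm TTH}>c$, then $\sqrt n(\hat\theta_{\rm TTH}-\theta_{\rm TTH})/\sigma_{\rm TTH}\xrightarrow{d}N(0,1)$ as $n\to\infty$.*

## 3 The explained treatment heterogeneity (ETH)

Let $W\in\mathbb R^p$ be a subvector of $X$, where both vectors have first coordinate 1. Let $f=W^\top\beta^*$ be the $L^2$ projection of $\tau$ on the linear functions of $W$, so that $\theta_{\rm ETH}=\operatorname{Var}f$. In this section $n,d,p\to\infty$.

### 3.1 Direct semi-supervised ETH estimation

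Let $I_{-kl}$ and $G_{-kl}$ be, respectively, the labeled indices and all the indices outside $G_k\cup G_l$. In Section 2.1 take $\hat\mu_a=X^\top\hat\alpha_a$, $\hat\pi=(1+e^{-X^\top\hat\gamma})^{-1}$ and $\hat f_k=W^\top\hat\beta_k$, where
$$\begin{aligned}
\hat\alpha_a&\in\arg\min_\alpha\ P_{I_{-kl}}\{1_{A=a}(Y-X^\top\alpha)^2\}+\lambda_\alpha|\alpha|_1,\\
\hat\gamma&\in\arg\min_\gamma\ P_{G_{-kl}}\{\log(1+e^{X^\top\gamma})-AX^\top\gamma\}+\lambda_\gamma|\gamma|_1,\\
\hat\beta_k&\in\arg\min_\beta\ \frac1{K-1}\sum_{l\ne k}P_{I_l}(\hat\varphi_{kl}-W^\top\beta)^2+\lambda_\beta|\beta|_1.
\end{aligned}\tag{4}$$
The direct estimator $\hat\theta_{\rm ETH}$ is the right side of (3) with these fits. The penalties are
$$\lambda_\alpha=L_\alpha\sqrt{\frac{\log d}n},\qquad\lambda_\gamma=L_\gamma\sqrt{\frac{\log d}N},\qquad\lambda_\beta=L_\beta\sqrt{\frac{\log p}n},\tag{5}$$
for any sufficiently large constants $L_\alpha,L_\gamma,L_\beta$. The main text of AZ prints $n$ in $\lambda_\gamma$. Their proof of the logistic rate uses $N$, as we do.

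Let $\alpha_a^*$ and $\gamma^*$ minimize the unpenalized population versions of the first two criteria. Put $\mu_a^*=X^\top\alpha_a^*$, $\pi^*=(1+e^{-X^\top\gamma^*})^{-1}$ and $\varphi^*=\varphi_{\pi^*,\mu^*}$. The sparsity levels are $s_\alpha=\max(|\alpha_0^*|_0,|\alpha_1^*|_0,1)$, $s_\gamma=\max(|\gamma^*|_0,1)$ and $s_\beta=\max(|\beta^*|_0,1)$. Write
$$r_\alpha=\sqrt{\frac{s_\alpha\log d}n},\qquad r_\gamma=\sqrt{\frac{s_\gamma\log d}N},\qquad r_\beta=\sqrt{\frac{s_\beta\log p}n},$$
$$R_n=r_\alpha r_\gamma+r_\gamma1_{\mu^*\ne\mu}+r_\alpha1_{\pi^*\ne\pi}.$$

**Assumption 5.** $E[Y(a)^2]\le C$, and $\zeta_a=1_{A=a}(Y-\mu_a^*)$ satisfies $\|\zeta_a\|_{\psi_2}\le C$.

**Assumption 6.** $|X|_\infty\le C$. For all $v$, $\|X^\top v\|_{\psi_2}\le C|v|_2$ and $\|X^\top v\|_2\ge c|v|_2$.

**Assumption 7.** $c_0\le\pi^*\le1-c_0$.

**Theorem 2.** *Suppose that Assumptions 1 and 5–7 hold, that $\mu^*=\mu$ or $\pi^*=\pi$, and that $r_\alpha+r_\beta+r_\gamma\to0$. Then $|\hat\beta_k-\beta^*|_2=O_p(r_\beta+R_n)$.*

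With $h=f-Pf$ and $\epsilon=\varphi^*-f$, define
$$\mathsf A=\operatorname{Var}(2h\epsilon),\qquad\mathsf B=\operatorname{Var}(h^2),\qquad\mathsf C=\operatorname{Cov}(2h\epsilon,h^2).\tag{6}$$
The conditions for asymptotic normality are
$$\begin{gathered}\pi^*=\pi,\qquad s_\alpha\log d=o(n),\qquad s_\alpha s_\gamma\log^2d=o(N),\qquad s_\beta\log p=o(\sqrt n),\\ \text{and either }\ \mu^*=\mu\ \text{ or }\ ns_\gamma\log d=o(N).\end{gathered}\tag{7}$$

**Theorem 3.** *In the setting of Theorem 2, $\hat\theta_{\rm ETH}-\theta_{\rm ETH}=O_p(R_n+r_\beta^2+n^{-1/2})$. If also (7) holds and $\sigma_{\rm para}^2:=\mathsf A+(n/N)(\mathsf B+2\mathsf C)>c$, then*
$$\sqrt n(\hat\theta_{\rm ETH}-\theta_{\rm ETH})/\sigma_{\rm para}\xrightarrow{d}N(0,1).$$

### 3.2 Optimally weighted semi-supervised estimation

The quantities in (6) are estimated by
$$\hat{\mathsf A}_k=P_{I_k}(2\hat h_k\hat\epsilon_k)^2,\quad \hat{\mathsf B}_k=P_{G_k}\hat h_k^4-(P_{G_k}\hat h_k^2)^2,\quad \hat{\mathsf C}_k=P_{I_k}\{2\hat h_k\hat\epsilon_k(\hat h_k^2-P_{G_k}\hat h_k^2)\}.\tag{8}$$
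In (3), every $\hat h_k^2(X_i)$ has weight $1/N$. The estimator $\hat\theta_{\rm OW}$ of AZ changes this weight to
$$\frac{n\hat{\mathsf B}_k-m\hat{\mathsf C}_k}{nN\hat{\mathsf B}_k}\ \text{ for }i\in I_k,\qquad\frac{\hat{\mathsf B}_k+\hat{\mathsf C}_k}{N\hat{\mathsf B}_k}\ \text{ for }i\in J_k.$$
Put
$$\sigma_{\rm OW}^2=\mathsf A+\frac nN(\mathsf B+2\mathsf C)-\frac{m\mathsf C^2}{N\mathsf B}.$$
Let $\hat\sigma_{\rm OW}^2$ be the average over $k$ of this expression evaluated at (8).

**Theorem 4.** *Suppose that Assumptions 1 and 5–7 and condition (7) hold, with $\mathsf B>c$ and $\sigma_{\rm OW}^2>c$. Then*
$$\sqrt n(\hat\theta_{\rm OW}-\theta_{\rm ETH})/\sigma_{\rm OW}\xrightarrow{d}N(0,1),\qquad\hat\sigma_{\rm OW}^2=\sigma_{\rm OW}^2+o_p(1).$$

*Remark 1 (A common form).* For real numbers $\hat w_1,\dots,\hat w_K$, put
$$\hat\theta(\hat w)=\frac1K\sum_k\Big\{P_{I_k}(\hat h_k^2+2\hat h_k\hat\epsilon_k)+\hat w_k(P_{G_k}-P_{I_k})\hat h_k^2\Big\}.\tag{9}$$
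Here $\hat h_k^2(X_i)$ has weight $(1-m\hat w_k/N)/n$ on $I_k$ and weight $\hat w_k/N$ on $J_k$. Thus $\hat w_k=1$ gives $\hat\theta_{\rm TTH}$ and $\hat\theta_{\rm ETH}$, and $\hat w_k=1+\hat{\mathsf C}_k/\hat{\mathsf B}_k$ gives $\hat\theta_{\rm OW}$.

### 3.3 A semi-parametric extension

Keep the Lasso for $\hat\beta_k$ and the weights above, but allow arbitrary learners $\hat\pi$ and $\hat\mu$. Put $\varphi^*=\varphi_{\pi,\mu^*}$, with $\mu^*$ from Assumption 3.

**Theorem 5.** *Suppose that Assumptions 1–3 and 6 hold, that $s_\beta\log p=o(\sqrt n)$, and that $\|(\hat\pi-\pi)(\hat\mu_a-\mu_a)\|_2=o_p(n^{-1/2})$ for both arms. If $|\mu_a^*|\le C$, $\mathsf B>c$ and $\sigma_{\rm OW}^2>c$, then the conclusions of Theorem 4 hold for this estimator.*

AZ do not list $|\mu_a^*|\le C$ or $\mathsf B>c$ in their statement of this extension. Their proof uses both, and so does ours.

## 4 Discussion

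Once the fits are consistent, the remainder depends on two quantities only: the squared error of the fitted CATE and the conditional bias of the pseudo-outcome. Lemma 1 applies to any closed linear space of working models that contains the constants. Treating another second-stage learner therefore requires only error bounds for that learner.

The argument gives the stated limits and rates, but not exponential tail bounds for the Lasso. Like the theorems of AZ, it does not cover the degenerate case of zero heterogeneity, for which see Yu (2026).

---

# Supplementary Material

## A Auxiliary lemmas

Let $\mathcal F$ be a closed subspace of the square-integrable functions of $X$ that contains the constants and every $\hat f_k$. Let $f$ be the projection of $\tau$ on $\mathcal F$, and let $\varphi^*$ be a nonrandom function with $E[\varphi^*\mid X]=\tau$. Put
$$h=f-Pf,\qquad\epsilon=\varphi^*-f,\qquad\theta=Ph^2,\qquad g_k=\hat f_k-P\hat f_k,\qquad b_k=E[\hat\varphi_k\mid X]-\tau,$$
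where the fits are held fixed in the conditional expectation. Formulas (2), (6), (8) and (9) keep their meaning.

**Lemma 1 (Expansion).** *Suppose that $h$ and $\varphi^*$ are tame, and that $g_k\approx h$ and $\hat\varphi_k\approx\varphi^*$ for all $k$.*

*(i) The quantities (6) are bounded, and their estimates (8) have errors $o_p(1)$.*

*(ii) If $\hat w_k=w+o_p(1)$ for a bounded nonrandom $w$, then $\hat\theta(\hat w)-\theta=T+O(\Delta)+o_p(n^{-1/2})$, where*
$$T=(P_n-P)(h^2+2h\epsilon)+w(P_N-P_n)h^2,\qquad\Delta=\max_k\{\|g_k-h\|_2^2+|P(g_kb_k)|\}.$$

*(iii) The variance of $\sqrt nT$ is*
$$\sigma^2(w)=\mathsf A+\frac nN(\mathsf B+2\mathsf C)+\frac mN\{(w-1)^2\mathsf B-2(w-1)\mathsf C\}.\tag{S1}$$
*If $\sigma^2(w)>c$, then $\sqrt nT/\sigma(w)\xrightarrow{d}N(0,1)$.*

In the next two lemmas, $P_M$ averages over $M$ i.i.d. vectors in $\mathbb R^D$, where $D\ge2$, and $\delta=\sqrt{(\log D)/M}$.

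**Lemma 2 (Sample means).** *If $E|V|_\infty^2\le\nu^2$, then*
$$\text{(a)}\quad E\sup_{|v|_1\le1}\big|(P_M-P)|V^\top v|\big|\le8\nu\delta,\qquad\text{(b)}\quad\Pr\{|(P_M-P)V|_\infty>9\nu\delta\}\le\frac2{\log D}.$$

**Lemma 3 (Lasso).** *Let $U_1,\dots,U_M$ be i.i.d., with $|U|_\infty\le C$ and $\|U^\top v\|_1\ge c|v|_2$ for all $v$. Let $\rho(t)$ be $t^2$ or $\log(1+e^t)$. For arbitrary random variables $y_i$, put*
$$\mathcal L(\vartheta)=\frac1M\sum_{i=1}^M\{\rho(U_i^\top\vartheta)-y_iU_i^\top\vartheta\}.$$
*Let $\vartheta^*$ satisfy $|\vartheta^*|_0\le s$ and $\rho''(U^\top\vartheta^*)\ge c$. Let $\lambda\ge c\delta$ and a possibly random $\eta\ge0$ satisfy $\kappa:=\lambda\sqrt s+\eta=o_p(1)$. Suppose that w.h.p.*
$$|\nabla\mathcal L(\vartheta^*)^\top v|\le\tfrac12\lambda|v|_1+\eta|v|_2\quad\text{for all }v.\tag{S2}$$
*Then any minimizer $\hat\vartheta$ of $\mathcal L+\lambda|\cdot|_1$ satisfies $|\hat\vartheta-\vartheta^*|_2=O_p(\kappa)$.*

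The proof of Lemma 2 uses four standard inequalities, in which the $e_i$ are independent uniform signs. The first two are in Ledoux and Talagrand (1991, Lemma 6.3 and Theorem 4.12). The last two are in Boucheron et al. (2013, Section 2.5 and Theorem 3.1).

- *Symmetrization.* For a class of integrable functions $u$, $E\sup_u|(P_M-P)u|\le2E\sup_u|M^{-1}\sum_ie_iu(V_i)|$.
- *Contraction.* If $\chi$ is 1-Lipschitz, $\chi(0)=0$, and $t$ ranges over a bounded subset of $\mathbb R^M$, then $E\sup_t|\sum_ie_i\chi(t_i)|\le2E\sup_t|\sum_ie_it_i|$.
- *Finite maximum.* For fixed $x_i\in\mathbb R^D$, $E|\sum_ie_ix_i|_\infty\le\{2\log(2D)\sum_i|x_i|_\infty^2\}^{1/2}$.
- *Efron–Stein.* Let $\Gamma$ be a square-integrable function of independent variables, and let $\Gamma_i$ be its value after the $i$th variable is resampled. Then $\operatorname{Var}\Gamma\le\frac12\sum_iE(\Gamma-\Gamma_i)^2$.

## B Proofs of the lemmas

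**Proof of Lemma 1.** Fix a fold and drop the subscript $k$. Throughout, $S$ is $I$ or $G$. If a function $\psi$ depends only on the data outside $G$, then Chebyshev's inequality, conditional on those data, gives
$$(P_S-P)\psi=O_p(\|\psi\|_2/\sqrt n).\tag{S3}$$

Put $u=\hat\varphi-P\tau$. Since $Pf=P\tau$, we have $u\approx h+\epsilon$, and $h+\epsilon$ has mean zero. Hence (S3) gives $P_Iu=o_p(1)$ and $P_Sg=O_p(n^{-1/2})$. By (2), $\hat\tau-P\tau$ is the average over folds of $P_Iu+P_Gg-P_Ig$. Therefore
$$\hat h=g-t_1,\qquad\hat h+\hat\epsilon=u-t_2,\tag{S4}$$
with scalars $t_1=P_Gg=O_p(n^{-1/2})$ and $t_2=\hat\tau-P\tau=o_p(1)$.

(i) Boundedness follows from tameness. Let $F$ be a fixed polynomial in two variables. By (S4), $F(\hat h,\hat\epsilon)-F(g,u-g)$ is a polynomial in $(g,u)$ with coefficients $o_p(1)$. Each of its monomials has sample mean $O_p(1)$ by (S3). Also $F(g,u-g)\approx F(h,\epsilon)$. Applying (S3) again gives
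$$P_SF(\hat h,\hat\epsilon)=PF(h,\epsilon)+o_p(1).$$
This proves the claim for all three estimates, because $P(h\epsilon)=P\{h(\tau-f)\}=0$.

(ii) By (S4),
$$P_S\hat h^2=P_Sg^2-2t_1P_Sg+t_1^2,\qquad P_I\{\hat h(\hat h+\hat\epsilon)\}=P_I(gu)-t_1P_Iu-t_2P_Ig+t_1t_2.$$
Every term containing $t_1$ or $t_2$ is $o_p(n^{-1/2})$. So the summand in (9) equals
$$P(2gu-g^2)+(P_I-P)(2gu-g^2)+\hat w(P_G-P_I)g^2+o_p(n^{-1/2}).\tag{S5}$$
Since $g\in\mathcal F$ and $Pg=0$, we have $P(gu)=P\{g(\tau+b)\}=P(gh)+P(gb)$. The first term of (S5) is therefore exactly
$$P(2gu-g^2)=\theta-\|g-h\|_2^2+2P(gb).\tag{S6}$$

For the other two terms, note that $2gu-g^2\approx h^2+2h\epsilon$ and $g^2\approx h^2$. By (S3) applied to the differences, these substitutions cost $o_p(n^{-1/2})$. Replacing $\hat w$ by $w$ costs the same, because $(P_G-P_I)h^2=O_p(n^{-1/2})$. Averaging over the folds proves (ii).

(iii) The two terms of $\sqrt nT$ have variances $\mathsf A+\mathsf B+2\mathsf C$ and $w^2(m/N)\mathsf B$. Their covariance is $-w(m/N)(\mathsf B+\mathsf C)$. This gives (S1).

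Moreover, $\sqrt nT$ is a sum of $N$ independent centered variables. The $n$ labeled ones have $L^4$ norm $O(n^{-1/2})$, and the $m$ others have $L^4$ norm $O(\sqrt n/N)$. Their fourth moments sum to $O(1/n+mn^2/N^4)=O(1/n)$, so Lyapunov's theorem applies. ∎

**Proof of Lemma 2.** Let $\chi(t)$ be $|t|$ or $t$. Symmetrization, contraction and the finite maximum bound give
$$E\sup_{|v|_1\le1}|(P_M-P)\chi(V^\top v)|\le\frac4ME\Big|\sum_ie_iV_i\Big|_\infty\le4\nu\sqrt{\frac{2\log(2D)}M}\le8\nu\delta.$$
The first choice of $\chi$ proves (a). The second shows that $\Gamma=|(P_M-P)V|_\infty$ has mean at most $8\nu\delta$. Replacing $V_i$ by $V_i'$ changes $\Gamma$ by at most $|V_i-V_i'|_\infty/M$, so Efron–Stein gives $\operatorname{Var}\Gamma\le2\nu^2/M$. Chebyshev's inequality now gives (b). ∎

**Proof of Lemma 3.** For $t\ge0$, let $H(t)=e^{-t}+t-1$. This function is convex, and $H(t)\ge\min(t^2,t)/3$. The bound follows from Taylor's formula on $[0,1]$ and then from convexity on $[1,\infty)$.

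Both choices of $\rho$ satisfy $|\rho'''|\le\rho''$, so $\rho''(x+t)\ge\rho''(x)e^{-|t|}$. Integrating twice gives
$$\rho(x+t)-\rho(x)-t\rho'(x)\ge\rho''(x)H(|t|).$$
Put $v=\hat\vartheta-\vartheta^*$ and $z=P_M|U^\top v|$. By Jensen's inequality,
$$\mathcal L(\hat\vartheta)-\mathcal L(\vartheta^*)-\nabla\mathcal L(\vartheta^*)^\top v\ge cP_MH(|U^\top v|)\ge cH(z).$$
On the other hand, minimality of $\hat\vartheta$ and sparsity of $\vartheta^*$ give
$$\mathcal L(\hat\vartheta)-\mathcal L(\vartheta^*)\le\lambda(|\vartheta^*|_1-|\vartheta^*+v|_1)\le\lambda(2\sqrt s|v|_2-|v|_1).$$
Combining these two bounds with (S2), we have w.h.p.
$$cH(z)+\tfrac12\lambda|v|_1\le2\kappa|v|_2.\tag{S7}$$

In particular $\lambda|v|_1\le4\kappa|v|_2$. Lemma 2(a), Markov's inequality and homogeneity then give
$$z\ge c|v|_2-O_p(\delta)|v|_1\ge\{c-O_p(\kappa)\}|v|_2.$$
Hence $|v|_2\le2z/c$ w.h.p. Substituting this into (S7) gives $\min(z,1)\le12\kappa/c^2$. Since $\kappa=o_p(1)$, it follows that w.h.p. $z\le12\kappa/c^2$ and $|v|_2\le24\kappa/c^3$. ∎

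## C Proofs of the main results

Assumption 1 gives $E[1_{A=a}Y\mid X]=\Pr(A=a\mid X)\mu_a$. Inserting this into (1) yields
$$E[\varphi_{\tilde\pi,\tilde\mu}\mid X]-\tau=(\tilde\pi-\pi)\Big(\frac{\tilde\mu_1-\mu_1}{\tilde\pi}+\frac{\tilde\mu_0-\mu_0}{1-\tilde\pi}\Big).\tag{S8}$$
In particular, $E[\varphi^*\mid X]=\tau$ in every theorem. Write $b_{kl}$ for (S8) evaluated at the fits defining $\hat\varphi_{kl}$. Then $b_k$ is the average of $b_{kl}$ over $l\ne k$.

**Proof of Theorem 1.** We may assume that $|\mu_a^*|\le C$, with $C$ from Assumption 2. Indeed, w.h.p., clipping $\mu_a^*$ to $[-C,C]$ does not increase its distance from $\hat\mu_a$, and moves it by at most $\|\hat\mu_a-\mu_a^*\|_2$ in $L^2$. This displacement is nonrandom, so it is $o(1)$. Since $h$ is bounded, $\sigma_{\rm TTH}$ changes by $o(1)$.

Let $\mathcal F$ consist of all square-integrable functions of $X$, so that $f=\tau$, and put $\varphi^*=\varphi_{\pi,\mu^*}$. The functions $h,g_k,\varphi^*,\hat\varphi_{kl}$ are w.h.p. bounded by a constant. For such functions, convergence in $L^2$ implies $\approx$. Assumptions 2–4 thus give $\hat\varphi_{kl}\approx\varphi^*$, $g_k\approx h$ and $\|g_k-h\|_2^2=o_p(n^{-1/2})$. By (S8), Cauchy–Schwarz and either case of Assumption 3,
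$$|P(g_kb_{kl})|\le C\|\hat\pi-\pi\|_2\sum_a\|\hat\mu_a-\mu_a\|_2=o_p(n^{-1/2}).$$
Hence $\Delta=o_p(n^{-1/2})$. Finally, $E[\epsilon\mid X]=0$ gives $\mathsf C=0$, so $\sigma^2(1)=\sigma_{\rm TTH}^2$. Apply Lemma 1 with $\hat w_k=w=1$. ∎

**Proof of Theorem 2.**

*Step 1: population quantities.* Let $U$ be $X$, $W$ or $1_{A=a}X$. Overlap and Assumption 6 give $\|U^\top v\|_2\ge c|v|_2$ and $\|U^\top v\|_q\le C_q|v|_2$. Hölder's inequality in the form $\|\xi\|_1\ge\|\xi\|_2^3/\|\xi\|_4^2$ then gives
$$c|v|_2\le\|U^\top v\|_1\le\|U^\top v\|_q\le C_q|v|_2\qquad(1\le q<\infty).\tag{S9}$$
So all three designs meet the requirements of Lemma 3.

The function $1_{A=a}X^\top\alpha_a^*$ is an orthogonal projection of $1_{A=a}Y$, so its $L^2$ norm is bounded. By (S9), $|\alpha_a^*|_2=O(1)$ and $\mu_a^*$ is tame. Consequently
$$Y=\sum_a(\zeta_a+1_{A=a}\mu_a^*)\qquad\text{and}\qquad\mu_a=\frac{E[1_{A=a}Y\mid X]}{\Pr(A=a\mid X)}$$
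are tame, and so are $\tau$ and $\varphi^*$. Since $\|f\|_2\le\|\tau\|_2$, (S9) shows that $f$ is tame. Hence so are $h$ and $\epsilon$.

*Step 2: the nuisance fits.* For $\hat\alpha_a$, use Lemma 3 with $U=1_{A=a}X$, $y=2Y$ and $\rho(t)=t^2$. For $\hat\gamma$, use $U=X$, $y=A$ and the logistic $\rho$, for which $\rho''(X^\top\gamma^*)=\pi^*(1-\pi^*)\ge c_0^2$.

The gradients at $\alpha_a^*$ and $\gamma^*$ are the sample means of $-2\zeta_aX$ and $(\pi^*-A)X$. Both vectors have mean zero by the population first-order conditions, and their sup norms have bounded second moments. Lemma 2(b) and (5) therefore give (S2) with $\eta=0$. So $|\hat\alpha_a-\alpha_a^*|_2=O_p(r_\alpha)$ and $|\hat\gamma-\gamma^*|_2=O_p(r_\gamma)$. Since the logistic link is Lipschitz, (S9) gives, for every finite $q$,
$$\|\hat\mu_a-\mu_a^*\|_q=O_p(r_\alpha),\qquad\|\hat\pi-\pi^*\|_q=O_p(r_\gamma).$$

Both $1/\hat\pi$ and $1/(1-\hat\pi)$ are at most $c_0^{-1}\exp|X^\top(\hat\gamma-\gamma^*)|$, which is tame because $X$ is sub-Gaussian. Hence $1/\hat\pi-1/\pi^*=(\pi^*-\hat\pi)/(\hat\pi\pi^*)\approx0$, and likewise for the other arm. Formula (1), and Hölder's inequality applied to (S8), now give
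$$\hat\varphi_{kl}\approx\varphi^*,\qquad\|b_{kl}\|_2=O_p\{(r_\gamma+1_{\pi^*\ne\pi})(r_\alpha+1_{\mu^*\ne\mu})\}=O_p(R_n).\tag{S10}$$
The last equality holds because at least one of the two indicators is zero.

*Step 3: the CATE fit.* Use Lemma 3 with $U=W$, $\rho(t)=t^2$, and $y_i=2\hat\varphi_{kl}(Z_i)$ for $i\in I_l$, $l\ne k$. The gradient at $\beta^*$ is the average over $l\ne k$ of $-2P_{I_l}V_l$, where $V_l=(\hat\varphi_{kl}-f)W$.

For one $l$ at a time, condition on the data outside $G_k\cup G_l$. With high probability $\|\hat\varphi_{kl}-f\|_2\le\|\epsilon\|_2+1\le C$. Since $|W|_\infty\le C$, Lemma 2(b) and (5) give
$$|(P_{I_l}-P)V_l|_\infty\le\lambda_\beta/4\quad\text{w.h.p.}$$
Since $\tau-f$ is orthogonal to $W$, we also have
$$|PV_l^\top v|=|P(b_{kl}W^\top v)|\le C\|b_{kl}\|_2|v|_2.$$
A union bound over $l$ proves (S2) with $\eta=2C\max_l\|b_{kl}\|_2=O_p(R_n)$. As $r_\beta+R_n\to0$, Lemma 3 gives the result. ∎

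**Proof of Theorems 3 and 4.** Condition (7) implies that $r_\alpha+r_\beta+r_\gamma\to0$, so Theorem 2 applies in both cases. It also implies that $r_\beta^2+R_n=o(n^{-1/2})$.

Let $\mathcal F$ be the space of linear functions of $W$. Since $g_k-h=(W-PW)^\top(\hat\beta_k-\beta^*)$, Theorem 2 and (S9) give $\|g_k-h\|_q=O_p(r_\beta+R_n)$ for every finite $q$. Together with Step 1 and (S10), this verifies the hypotheses of Lemma 1. By Cauchy–Schwarz,
$$\Delta=O_p(r_\beta^2+R_n).$$
Taking $\hat w_k=w=1$ proves both parts of Theorem 3, because $T=O_p(n^{-1/2})$ and $\sigma^2(1)=\sigma_{\rm para}^2$.

For Theorem 4, take $w=1+\mathsf C/\mathsf B$, which is bounded because $\mathsf B>c$. Lemma 1(i) gives
$$\hat w_k=1+\hat{\mathsf C}_k/\hat{\mathsf B}_k=w+o_p(1),\qquad\hat\sigma_{\rm OW}^2=\sigma_{\rm OW}^2+o_p(1).$$
By (S1), $\sigma^2(w)=\sigma_{\rm OW}^2$. Parts (ii) and (iii) of Lemma 1 complete the proof. ∎

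**Proof of Theorem 5.** As in the proof of Theorem 1, $\varphi^*$ is bounded and $\hat\varphi_{kl}\approx\varphi^*$. By (S8), $\|b_{kl}\|_2=o_p(n^{-1/2})$. Since $\tau$ is bounded, (S9) shows that $f$ is tame. Step 3 and the proof of Theorem 4 use nothing else about the nuisance fits. They therefore apply with $\max_{k\ne l}\|b_{kl}\|_2$ in place of $R_n$. ∎
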